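\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{hyperref}
\newcommand{\tr}{\textup{Tr}\,}
\newcommand{\re}{\textup{Re}\,}
\newcommand{\im}{\textup{Im}\,}
\newcommand{\dg}{\dagger}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Non-normality, time reversal and continuously varying critical exponents of stationary fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stationary covariance of a linear Langevin system solves the Lyapunov form of the fluctuation-dissipation relation. We determine its spectrum in the limit of large dimension, for isotropic white noise and complex drift matrices with prescribed eigenvalues and a Gaussian triangular Schur part of strength $\eta$. These ensembles are exactly invariant under time reversal combined with complex conjugation. For any strictly stable spectrum, this symmetry gives a closed equation whose only input is the Chalker-Mehlig two-point function. We solve the equation at the stability threshold, for spectra with a regular parabolic edge. The limiting fraction of covariance eigenvalues above $y$ decays as $y^{-3/[2(1+\theta)]}$, where $\theta$ is $\pi\eta^2$ times the eigenvalue density at the edge. For the Ginibre spectrum $\theta=\eta^2$, so the critical exponent varies continuously with non-normality while the eigenvalues stay fixed. The amplitude of the tail and the near-critical scaling function are obtained exactly. The known exponents for normal and for Ginibre couplings are two points of this family.
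\end{abstract}

\maketitle

Near a stable fixed point, the fluctuations of an ecosystem or a neural network are described by a multivariate Ornstein-Uhlenbeck process $\dot x=Ax+\text{noise}$ \cite{May,SCS,GL}. For unit white noise the fluctuation-dissipation relation fixes the stationary covariance,
\begin{equation}
AC+CA^\dg=-1,\qquad C=\int_0^\infty e^{At}e^{A^\dg t}dt. \label{lyap}
\end{equation}
The eigenvalues of $C$ are the variances of the principal components. For normal $A$ they equal $-1/(2\re\lambda_j)$, where $\lambda_j$ are the eigenvalues of $A$. Otherwise they depend also on the overlaps of non-orthogonal eigenvectors \cite{CM}.

To isolate this effect, Fyodorov, Gudowska-Nowak, Nowak and Tarnowski \cite{FGNT} multiplied the triangular Schur part of a Ginibre matrix by a parameter $\eta$, leaving the eigenvalues unchanged (their \textit{Model 1}). At the stability threshold they found a covariance density decaying as $y^{-5/2}$ for $\eta=0$. For increasing $\eta$ they observed heavier power laws numerically. Related work has concentrated on independent couplings, which correspond to $\eta=1$. The spectrum of the long-window covariance was found in \cite{HS}. Simulations of the equal-time covariance suggested a decay with rank with an exponent near $5/4$ \cite{Pach}. Feng \cite{Feng} proved that the exponent of the near-critical rank profile is $4/3$, and computed that profile for bounded real i.i.d.\ entries and $N$-dependent damping. Zavatone-Veth \cite{ZV} obtained a closed equation in discrete time, but an infinite hierarchy in continuous time. Both calculations rest on the circular element of free probability, which does not describe $\eta\ne1$.

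Our purpose is to solve the problem for every $\eta>0$ and for general spectra. We first show that the ensemble has an exact time-reversal symmetry. Next we use it to close the equations for the covariance spectrum. Finally we solve them at the stability threshold and apply the result to \textit{Model 1}. The longer proofs are given in the Supplemental Material.

Let $\Lambda$ be a diagonal matrix with entries $\re\lambda_j<0$, and put
\begin{equation}
A=U(\Lambda+\eta T)U^\dg. \label{ens}
\end{equation}
Here $U$ is Haar unitary, and $T$ is independent of $U$ and strictly lower triangular, with independent centered complex Gaussian entries of variance $1/N$. The matrix size $N'$ is usually $N$, but we allow $N'\neq N$. By the Schur decomposition, \eqref{ens} is the Ginibre ensemble $e^{-N\tr AA^\dg/\eta^2}dA$ conditioned on its eigenvalues \cite{CM}. In particular, its law does not depend on the order of the $\lambda_j$. Its large $N$ limits are the DT-operators of Dykema and Haagerup \cite{DH}.

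Irreversibility is measured by the anti-Hermitian matrix $\Delta=AC-CA^\dg$ \cite{GL,FGNT}. The stationary process run backwards has the drift $CA^\dg C^{-1}$, the same $C$, and the opposite $\Delta$. We denote the complex conjugate of this drift by $A^\sharp=(C^{-1}AC)^T$. Its covariance is $C^T$.

\medskip\noindent\textbf{Theorem 1.} \textit{For every matrix size, every $\eta>0$ and every stable $\Lambda$, the matrices $A$ and $A^\sharp$ have the same law.}

\medskip\noindent\textit{Proof.} By Lyapunov's theorem, $A=\frac12(\Delta-1)C^{-1}$ parametrizes the stable matrices bijectively by positive $C$ and anti-Hermitian $\Delta$ (cf.\ \cite{KAT}). Differentiation gives $2\,dA\,C=d\Delta-2A\,dC$. The Hermitian part of the right side is $-(A\,dC+dC\,A^\dg)$ and does not contain $d\Delta$. The Jacobian is therefore block triangular, and
\[
dA\propto(\det C)^{-2N'}\prod_{i,j}|\lambda_i+\bar\lambda_j|\;dC\,d\Delta,\qquad 4\tr AA^\dg=\tr C^{-2}(1-\Delta^2).
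\]
The map $\Delta\to-\Delta$ conjugates the eigenvalues, so it preserves both expressions. Hence $A\to A^\sharp$ preserves the Ginibre measure restricted to stable matrices. It also preserves the eigenvalues. Conditioning on them proves the claim for almost every $\Lambda$, and continuity proves it for all. $\square$

\medskip
We now let $N\to\infty$. A sequence of spectra is called \textit{strictly stable with limit} $\nu$ if it stays in a compact subset of $\re\lambda<0$ and $\frac1N\sum_j\delta_{\lambda_j}$ tends weakly to a finite non-zero measure $\nu$. Let $\rho_N$ be $1/N$ times the counting measure of the eigenvalues of $C$. We write $\tau(M)$ for the limit in probability of $\frac{\eta^2}{N}\tr M$. With $G_\omega=(i\omega-A)^{-1}$ and $S=(1+wC)^{-1}$, $w\ge0$, define
\begin{equation}
h=1+\tau(G_\omega G_{\omega'}^\dg),\qquad e=1+w\,\tau(G_\omega CSG_{\omega'}^\dg),\qquad b=1-w\,\tau(CG_\omega SG_{\omega'}). \label{heb}
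\end{equation}
The function $h$ is the double Cauchy transform of the overlap matrix, up to normalization and the added constant.

\medskip\noindent\textbf{Theorem 2.} \textit{Let $\eta>0$ and let the spectra be strictly stable with limit $\nu$. Then the limits \eqref{heb} exist, and $\rho_N$ converges weakly in probability to a compactly supported measure $\rho$. One has}
\begin{equation}
h(\omega,\omega')=\exp\left(\eta^2\int\frac{d\nu(\lambda)}{(i\omega-\lambda)\overline{(i\omega'-\lambda)}}\right) \label{h}
\end{equation}
\textit{and, with $\kappa=\omega-\omega'$,}
\begin{equation}
|i\kappa\,e+wh|^2=\kappa^2|b|^2+w^2|h|^2. \label{closed}
\end{equation}
\textit{This equation determines $e$, $b$ and $\eta^2\rho$ from $h$ alone, through the recursion \eqref{rec}--\eqref{mom} below.}

\medskip
Formula \eqref{h} follows from the recursion of Chalker and Mehlig \cite{CM}, and mixed resolvent traces of each fixed order were evaluated as triangular integrals in \cite{EPF}. The new statement is \eqref{closed}, which involves all powers of $C$ at once. One equation suffices for two unknowns because the Fourier transforms of $e-1$, $b-1$ and their conjugates occupy four different quadrants.

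We turn to the stability threshold. A probability measure $\nu$ has a \textit{regular edge} if the following hold. It has a bounded density, and its compact support lies in $\re\lambda\le0$ and meets the imaginary axis only at $0$. Near $0$ the support is $\re\lambda\le-\psi(\im\lambda)$ with $\psi(v)=v^2/2+O(|v|^3)$, and the density on it is $q_0+O(|\lambda|)$ with $q_0>0$. Any other non-zero curvature is reduced to this one by rescaling time. Let $\nu_D$ be the uniform probability measure on the disk $|\lambda+1|\le1$, and set
\begin{equation}
\theta=\pi q_0\eta^2,\qquad\gamma=\frac{3}{2(1+\theta)},\qquad\log\chi=\int\frac{\eta^2d\nu-\theta\,d\nu_D}{|\lambda|^2}. \label{par}
\end{equation}
The last integral converges absolutely. We also need the measure $\sigma$ on $(0,y_*)$, $y_*^2=(1+\theta)^{1+\theta}\theta^{-\theta}$, given for $0<\varphi<\pi/(1+\theta)$ by
\begin{equation}
y^2=\frac{\sin^{1+\theta}((1+\theta)\varphi)}{\sin\varphi\,\sin^\theta(\theta\varphi)},\qquad
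\frac{d\sigma}{dy}=\frac{2}{\pi y}\sqrt{\frac{\sin\varphi}{\sin((1+\theta)\varphi)}}\,\sin\frac{\theta\varphi}{2}. \label{sigma}
\end{equation}

\medskip\noindent\textbf{Theorem 3.} \textit{Let $\eta>0$ and let $\nu$ have a regular edge.}

\textit{(a) For any bounded sequence of stable spectra with limit $\nu$, the measures $\rho_N$ converge weakly in probability to a probability measure $\rho_c$ that depends only on $\nu$ and $\eta$. As $y\to\infty$,}
\begin{equation}
\rho_c((y,\infty))\sim\pi q_0\,K\left(\frac y\chi\right)^{-\gamma},\qquad
K=\frac{\Gamma(\frac14)}{6\pi\,\Gamma(\frac{1+\gamma}2)\,\Gamma(\frac74-\frac\gamma2)}. \label{tail}
\end{equation}

\textit{(b) Let $\rho_\eps$ be the law of Theorem 2 for $\nu$ shifted to the left by $\eps/2$. For every $z>0$, with $g(\xi)=1+\xi^2$,}
\begin{equation}
\lim_{\eps\downarrow0}\ \eta^2\eps^{-3/2}\rho_\eps\big((z\chi\eps^{-1-\theta},\infty)\big)=F_g(z)\equiv\int\frac{d\xi}{2\pi}\,g(\xi)\,\sigma\big((zg(\xi)^{1+\theta},\infty)\big). \label{cross}
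\end{equation}

\medskip
The origin of the exponent is visible in \eqref{h}. Modes within a distance $\eps$ of the imaginary axis form a fraction of order $\eps^{3/2}$. In a normal system their variance is of order $\eps^{-1}$. Each faster scale of the spectrum multiplies this variance by the same factor, and these factors accumulate to $h\sim\eps^{-\theta}$.

In \textit{Model 1} the eigenvalues are those of a complex Ginibre matrix shifted by $-\mu$. We condition on them and use the circular law and the convergence of the spectral radius. Then $\nu=\nu_D$, $\theta=\eta^2$, $\chi=1$ and $\eps=2(\mu-1)$, so that
\begin{equation}
\rho_c((y,\infty))\sim K\,y^{-\frac{3}{2(1+\eta^2)}}. \label{model1}
\end{equation}
By part (a), $\rho_c$ is obtained for any shifts $\mu_N\to1$ that keep $A$ stable. The exponent measured in \cite{FGNT} is thus, in the integrated sense,
\[
\alpha(\eta)=1+\frac{3}{2(1+\eta^2)}.
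\]
Equivalently, the limiting variances decay with normalized rank with the exponent $\frac23(1+\eta^2)$, which takes every value above $2/3$.

Two independent checks are available. As $\eta\to0$ one finds $K\to2/(3\pi)$, in agreement with the density $\pi^{-1}y^{-5/2}$ of \cite{FGNT}. At $\eta=1$ one finds $K=2^{9/4}/[9\sqrt\pi\,\Gamma(3/4)^2]$, which is the constant of \cite{Feng}.

Theorem 3 also shows what is special about the value $4/3$. For the complex elliptic ensemble with correlation $\tau_0\in(-1,1)$, the Schur part has $\eta^2=1-\tau_0^2$ and the density is $q_0=1/[\pi(1-\tau_0^2)]$ \cite{FKS}. Hence $\theta=1$ for every $\tau_0$. Partial symmetry leaves the exponent unchanged, whereas any change of $\eta$ at fixed spectrum moves it.

\textit{Model 1} has two further thresholds. By \eqref{model1}, the critical law has a finite mean exactly when $\eta^2<1/2$. The entropy production rate of \cite{FGNT}, in the complex form $\Phi=-\re\tr A\Delta$, satisfies for $\mu>1$
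\begin{equation}
\frac\Phi N\to\mu+\frac1\pi\int\left\{\frac{\omega^2}{\eta^2}\left[\left(1-\frac1{\mu^2+\omega^2}\right)^{-\eta^2}-1\right]-1\right\}d\omega. \label{epr}
\end{equation}
For $\eta=1$ this is the value $\mu-\sqrt{\mu^2-1}$ of \cite{FGNT}. It stays bounded as $\mu\downarrow1$ exactly when $\eta^2<3/2$.

To conclude, time reversal reduces the covariance spectrum of the ensembles \eqref{ens} to the two-point overlap function. At a regular edge the eigenvalues of the drift do not fix the critical exponent, which varies continuously with $\theta$. Neural recordings show rank exponents of about $0.75$--$0.8$ \cite{Pach,ZV}, between the symmetric and the Ginibre values. In \textit{Model 1} this range corresponds to $\eta^2$ between $1/8$ and $1/5$, although we make no claim about the mechanism behind the data. Our proofs concern complex Gaussian Schur parts and isotropic noise, with $N\to\infty$ taken before the tail. Real ensembles and the largest individual eigenvalues are not treated.

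\section*{Supplemental Material}

Throughout, $c$ denotes a positive constant that may change from line to line, and $\phi(v)=1/(1+|v|)$.

\subsection*{Large $N$ limit and the two-point function}

All traces are unitarily invariant, so we take $U=1$. Let $\mathcal K$ be a compact convex subset of $\re\lambda<0$ containing the eigenvalues, and put $G(x)=(x-A)^{-1}$.

We first bound $G(x)$ at distance at least $d$ from $\mathcal K$. Split the indices into $J$ consecutive blocks of nearly equal size. Write $A=D+V$, with $D$ block diagonal and $V$ strictly block triangular. A triangular Gaussian matrix is a conditional expectation of a Ginibre matrix. Jensen's inequality and Gaussian concentration therefore give $\|V\|\le c$ and $\|D-\Lambda\|\le c/\sqrt J$, with probability tending to one. Choose $J$ so that $c/\sqrt J\le d/2$. Then
\[
G(x)=\sum_{j<J}\big[(x-D)^{-1}V\big]^j(x-D)^{-1}
\]
is bounded uniformly in $N$ and $x$.

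By the Dunford-Taylor formula, $e^{At}$ decays exponentially and $C$ is bounded, uniformly in $N$. By Runge's and Weierstrass' theorems, $G(x)$, $e^{At}$, $C$ and continuous functions of $C$ are uniformly approximable by polynomials in $A,A^\dg$. Normalized traces of such polynomials have bounded means, and their variances tend to zero by the Gaussian Poincar\'e inequality. We pass to a subsequence along which they all converge. Then all the traces $\tau$ below exist and are analytic in the resolvent arguments. We shall find that \eqref{heb} and $\rho$ do not depend on the subsequence, which gives convergence of the full sequence.

Append one eigenvalue $\lambda$ and an independent Gaussian row $t^\dg$:
\begin{equation}
A_+=\begin{pmatrix}A&0\\t^\dg&\lambda\end{pmatrix}. \label{sink}
\end{equation}
The new row of the resolvent is $(t^\dg G(x),1)/(x-\lambda)$. Averaging over $t$ and iterating gives, as in \cite{CM},
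\[
1+\frac{\eta^2}N\,\mathbb E\,\tr G(x)G(x')^\dg=\prod_j\left(1+\frac{\eta^2}{N(x-\lambda_j)\overline{(x'-\lambda_j)}}\right).
\]
Comparing Taylor coefficients at infinity and continuing analytically proves \eqref{h}.

\subsection*{Derivation of the closed equation}

For $x,x'$ in a narrow strip around the imaginary axis, define $h(x,x')$, $e(x,x')$ and $b(x,x')$ by \eqref{heb}, with $G(x),G(x')$ in place of $G_\omega,G_{\omega'}$.

Under $A\to A^\sharp$ one has $C\to C^T$, $G\to(C^{-1}GC)^T$ and $G^\dg\to(CG^\dg C^{-1})^T$. Random variables with equal laws have equal limits, so Theorem 1 gives
\begin{equation}
b(x,x')=b(x',x),\qquad\tau(SGC^2G^\dg)=\tau(GC^2SG^\dg), \label{sym}
\end{equation}
where $G=G(x)$ in the second identity.

Now take $\lambda$ in the strip with $k=2\re\lambda<0$, and consider \eqref{sink}. Let $C_+$ be its covariance and $S_+=(1+wC_+)^{-1}$, with $w>0$. Let $r$ and $l^\dg$ be the right and left eigenvectors for $\lambda$. The right eigenvector of $A_+^\sharp$ is $\overline{C_+l}$. By Theorem 1,
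\begin{equation}
\frac{r^\dg S_+r}{r^\dg r}\quad\text{and}\quad\frac{l^\dg C_+S_+C_+l}{l^\dg C_+^2l}\quad\text{have the same law.} \label{key}
\end{equation}
We evaluate both sides, using $t^\dg Mt\to\tau(M)$ for bounded $M$ independent of $t$. Abbreviate $G=G(\lambda)$ and $H=G(-\bar\lambda)$. Let $h,e$ be evaluated at $(\lambda,\lambda)$, let $\tilde h,\tilde e$ be their values at $(-\bar\lambda,-\bar\lambda)$, and let $b=b(\lambda,-\bar\lambda)$.

The Lyapunov equation for \eqref{sink} gives
\[
C_+=\begin{pmatrix}C&v\\v^\dg&c_+\end{pmatrix},\qquad v=HCt,\qquad-kc_+=1+t^\dg v+v^\dg t.
\]
From \eqref{lyap}, $HC+CH^\dg=H(1-kC)H^\dg$. Hence $c_+\to-\tilde h/k+\tau(HCH^\dg)$. By \eqref{sym}, $v^\dg Sv\to\tau(HC^2SH^\dg)$. The Schur complement $1+wc_+-w^2v^\dg Sv$, which is at least $1$, therefore tends to
\[
a=\tilde e-w\tilde h/k.
\]
We have $r^\dg=(0,1)$ and $l^\dg=(t^\dg G,1)$. Block inversion gives
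\[
r^\dg S_+r\to\frac1a,\qquad l^\dg l\to h,\qquad l^\dg S_+l\to h-e+\frac{|b|^2}a.
\]
Sandwiching the Lyapunov equation gives $l^\dg C_+l=-l^\dg l/k$. Since $w^2C_+S_+C_+=S_+-1+wC_+$,
\begin{equation}
w^2\,\frac{l^\dg C_+S_+C_+l}{l^\dg l}\to\frac1h\left(\frac{|b|^2}a-e-\frac{wh}k\right). \label{one}
\end{equation}

To find $l^\dg C_+^2l/l^\dg l$ we use the freedom of ordering and place $\lambda$ first, with a Gaussian column $t$ below it. Then $l$ is the first basis vector, and $C_+l$ has the components $-k^{-1}(1,Ht)$. Thus $l^\dg C_+^2l/l^\dg l\to\tilde h/k^2$, in either ordering. By \eqref{key}, the limit in \eqref{one} equals $w^2\tilde h/(k^2a)$. Rearranging,
\begin{equation}
k|b|^2=k\,e\tilde e+w(h\tilde e-\tilde he). \label{two}
\end{equation}

For general $x,x'$, replace $k$ by $x+\bar x'$ and $|b|^2$ by $b(x,-\bar x')\overline{b(x',-\bar x)}$. Evaluate $h,e$ at $(x,x')$ and $\tilde h,\tilde e$ at $(-\bar x',-\bar x)$. Both sides of \eqref{two} are then holomorphic in $(x,\bar x')$. They agree on an open part of $x=x'$, hence everywhere in the strip. At $x=i\omega$, $x'=i\omega'$ we have $\tilde h=\bar h$ and $\tilde e=\bar e$. Using the symmetry of $b$,
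\begin{equation}
|b|^2=|e|^2+\frac{2w}\kappa\,\im(h\bar e), \label{three}
\end{equation}
which is \eqref{closed}.

\subsection*{Recursion for the moments}

For $n\ge1$ put $m_n=\tau(G_\omega C^nG_{\omega'}^\dg)$ and $b_n=\tau(CG_\omega C^{n-1}G_{\omega'})$, and set $m_0=-1$. Then $e=-\sum_{n\ge0}(-w)^nm_n$ and $b=1+\sum_{n\ge1}(-w)^nb_n$. Equation \eqref{three} becomes
\begin{equation}
E_n\equiv2\re(m_n+b_n)=\frac2\kappa\,\im(h\bar m_{n-1})+\sum_{j=1}^{n-1}\big(m_j\bar m_{n-j}-b_j\bar b_{n-j}\big). \label{rec}
\end{equation}

Insert $G_\omega=\int_0^\infty e^{(A-i\omega)t}dt$. With the Fourier kernel $e^{-i\omega t+i\omega't'}$, the function $m_n$ is the transform of a function supported in $t,t'>0$. Similarly $b_n$ comes from $t>0>t'$, and the conjugates come from the opposite quadrants. If $P$ and $Q$ are the Fourier projections on the first two quadrants, then
\begin{equation}
m_n=PE_n,\qquad b_n=QE_n. \label{proj}
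\end{equation}

The functions $h-1$, $m_j$, $b_j$ ($j\ge1$) and their derivatives are $O(\phi(\omega)\phi(\omega'))$. Moreover, $h$ and $m_j$ are real at $\kappa=0$. So \eqref{rec} shows that $E_n$ is integrable. Its inverse transform tends to $\tau(C^n)$ at the origin, and therefore
\begin{equation}
\eta^2\int y^nd\rho=\tau(C^n)=\iint\frac{d\omega\,d\omega'}{4\pi^2}\,E_n. \label{mom}
\end{equation}
The right side of \eqref{rec} contains only lower orders. Thus $h$ determines all $m_n$, $b_n$ and all moments. As $\rho$ has compact support and mass equal to that of $\nu$, it is determined too. It has no atom at zero, because $C\ge1/(2\|A\|)$. This proves Theorem 2.

\subsection*{Two-point function near a regular edge}

We treat two families $\nu_\eps$ together:
\begin{itemize}
\item the \textit{shifted} measure of Theorem 3(b), for which $g(\xi)=1+\xi^2$;
\item the \textit{cut} measure, which is $\nu$ restricted to $\re\lambda\le-\eps/2$, for which $g(\xi)=\max(1,\xi^2)$.
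\end{itemize}
Introduce
\[
\omega=\sqrt\eps\,\xi,\qquad\kappa=\eps u,\qquad Y=\chi\eps^{-1-\theta},\qquad\hat h=\frac h{\eps Y},\qquad\hat h_0=\frac{h-1}{\eps Y},
\]
and $h_\infty=(g(\xi)+iu)^{-\theta}$. From now on $\partial=\partial/\partial u$, and $L^p$ refers to $d\xi\,du$.

\medskip\noindent\textbf{Lemma.} \textit{As $\eps\to0$, $\hat h\to h_\infty$ uniformly, together with all $u$-derivatives. Moreover, $\partial^j\hat h\to\partial^jh_\infty$ in $L^p$ whenever $p>1$ and $jp>3/2$, and $\hat h_0\to h_\infty$ in $L^q$ for all large $q$.}

\medskip\noindent\textit{Proof.} Put $\delta=\eta^2\nu-\theta\nu_D$. We claim that
\begin{equation}
\sup_\omega\int_{|\lambda|<R}\frac{|d\delta|}{|i\omega-\lambda|^2}=O(R^{1/2}). \label{delta}
\end{equation}
Where the two supports overlap, the density of $\delta$ is $O(|\lambda|)=O(|i\omega-\lambda|^{1/2})$, which gives this bound. At height $v$, the region between the two boundaries has width $O(|v|^3)$ and distance at least $cv^2$ from the axis. It contributes at most
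\[
c\int_{-R}^R\frac{|v|^3dv}{v^4+(v-\omega)^2}\le c\int_{-R}^R\frac{dv}{|v-\omega|^{1/2}},
\]
which proves \eqref{delta}. By Cauchy-Schwarz, the shifted or cut $\delta$ makes a bounded contribution to $\log h$. This contribution tends to $\log\chi$, locally uniformly in $(\xi,u)$.

The shifted disk contributes to $h$ the factor
\[
\left(1-\frac1{(1+\frac\eps2+i\omega)(1+\frac\eps2-i\omega')}\right)^{-\theta}.
\]
Multiplied by $\eps^\theta$, it tends locally uniformly to $(1+\xi^2+iu)^{-\theta}$. For bounded $\omega,\omega'$ it is at most $c(\eps+\omega^2+|\kappa|)^{-\theta}$ in modulus.

The cut disk differs from the shifted disk on a set in $\re\lambda\le-\eps/2$ that meets each horizontal line in length at most $\eps$. Its contribution to $\log h$ is thus bounded. In the coordinates $\lambda=i\omega+\eps(-s+iv)$, the part with $|v|>V$ contributes $O(1/V)$ for bounded $\xi,u$. The contribution therefore tends locally uniformly to
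\[
\frac\theta\pi\int_{g/2}^{(1+\xi^2)/2}ds\int\frac{dv}{(s-iv)(s+iv+iu)}=\theta\log\frac{1+\xi^2+iu}{g+iu}.
\]
So $\hat h\to h_\infty$ locally uniformly in both cases. When $\Omega=\max(|\omega|,|\omega'|)$ is large, boundedness of the density gives $|h-1|\le c/\Omega$. Together with the bounds for bounded $\omega,\omega'$, this yields
\[
|\hat h_0|\le c\,(1+\xi^2+|u|)^{-\min(\theta,1/2)}
\]
everywhere. Uniform convergence of $\hat h$ and $L^q$ convergence of $\hat h_0$ follow.

For the derivatives, divide the support into strips $R\le-\re\lambda<2R$, with $R=2^i\eps/2$, $i\ge0$. Each has height $O(\sqrt R)$. For $j\ge1$ its contribution to $|\partial_{\omega'}^j\log h|$ is at most
\[
cR^{-j}\int_I\Pi\,dv,\qquad\Pi=\phi(\omega/R-v)\,\phi(\omega'/R-v),\qquad|I|\le cR^{-1/2}.
\]
Since $\int\Pi^{3/4}dv\le c$, H\"older's inequality gives $(\int_I\Pi\,dv)^p\le c\int_I\Pi^{(p+3)/4}dv$. The exponent exceeds $1$ when $p>1$. The contribution of the strip therefore has $L^p(d\omega\,d\omega')$ norm at most $cR^{-j+3/(2p)}$, and the same holds for $p=\infty$. Summing over $R$ and rescaling, $\partial^j\log h$ is bounded in $L^p$ for $1<p\le\infty$, $jp>3/2$. By the chain rule and H\"older's inequality, so is $\partial^j\hat h$.

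Uniform convergence of $\hat h$ and boundedness of all its derivatives imply uniform convergence of the derivatives. Interpolation with the bound at a slightly smaller $p$ then gives convergence in $L^p$. $\square$

\subsection*{Scaling limit of the recursion}

Divide $m_n$, $b_n$ and $E_n$ by $Y^n$, and mark the results by hats. They satisfy \eqref{rec} with $\hat h$ and $u$ in place of $h$ and $\kappa$. We say that a family \textit{converges in} $W^p$ if it converges in $L^p$ together with all its $u$-derivatives. Two facts are needed.

First, the Fourier variables dual to $(\xi,u)$ are $s=\sqrt\eps(t-t')$ and $s'=\eps t'$. In these variables $P$ projects on $\{s'>0,\ s'+\sqrt\eps s>0\}$ and $Q$ on $\{s'<0,\ s'+\sqrt\eps s>0\}$. Each is a product of two half-plane projections. By the theorem of M.~Riesz they are bounded on $L^p$, $1<p<\infty$, uniformly in $\eps$. They commute with $\partial$. They converge strongly on $L^2$, and hence on these $L^p$ by interpolation and density. The limits are $Q\to0$ and $P\to P_0$, where $P_0$ projects, at fixed $\xi$, on the Hardy space $H^2$ of the half-plane $\re k>0$, $k=iu$.

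Second, if $f(\xi,0)=0$ then $f/u=\mathcal Hf\equiv\int_0^1(\partial f)(\xi,\beta u)\,d\beta$. Minkowski's inequality gives
\[
\|\partial^j\mathcal Hf\|_p\le c\|\partial^{j+1}f\|_p,\qquad p>1.
\]

We have $\hat E_1=-2\mathcal H\,\im\hat h$. By the Lemma and \eqref{proj}, the following statement holds for $n=1$:
\begin{quote}
$\hat m_n$ and $\hat b_n$ converge in $W^p$ for $2\le p<\infty$, and $\partial\hat m_n$ converges in $W^p$ for $1<p<\infty$.
\end{quote}
Suppose that it holds below some $n\ge2$. The quadratic terms of \eqref{rec} then converge in $W^p$ for $1\le p<\infty$. Also
\[
\partial(\hat h\bar{\hat m}_{n-1})=\hat h\,\partial\bar{\hat m}_{n-1}+(\partial\hat h)\,\bar{\hat m}_{n-1}
\]
converges in $W^p$ for $1<p<\infty$. So $\hat E_n$, $\hat m_n$ and $\hat b_n$ converge in all these $W^p$, which completes the induction. Since $Q\to0$, we have $\hat b_n\to0$. The other limits obey, for almost every $\xi$,
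\begin{equation}
E^\infty_n=2\mathcal H\,\im(h_\infty\bar m^\infty_{n-1})+\sum_{j=1}^{n-1}m^\infty_j\bar m^\infty_{n-j},\qquad m^\infty_n=P_0E^\infty_n,\qquad m_0^\infty=-1. \label{red}
\end{equation}

It remains to pass to the limit in \eqref{mom}. Let $n\ge3$, and split $h=(h-1)+1$ in \eqref{rec}. For large $q$, $\hat h_0$ converges in $W^q$ and $\hat m_{n-1}$ converges in the dual exponent. Hence $f=\im(\hat h_0\bar{\hat m}_{n-1})$ converges in $W^1$. Separating $|u|\ge1$ from $|u|<1$ gives $\|f/u\|_1\le\|f\|_1+2\|\partial^2f\|_1$. So $\hat E_n$, without the term coming from the constant $1$, converges in $L^1$. The limit is $E_n^\infty$, since the omitted term tends to zero in $L^2$.

By Cauchy's formula in $\kappa$, the omitted term contributes to \eqref{mom}
\[
\iint\frac{d\omega\,d\omega'}{4\pi^2}\,\frac2\kappa\,\im\bar m_{n-1}=\int\frac{d\omega}{2\pi}\,m_{n-1}(\omega,\omega).
\]
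Fix $M\ge2\|A\|$, independently of $\eps$. For $|\omega|>M$ the integrand is at most $4\omega^{-2}\tau(C^{n-1})$. For $|\omega|\le M$ use H\"older's inequality and $\|\hat m_{n-1}(\cdot,0)\|_p\le c(\|\hat m_{n-1}\|_p+\|\partial\hat m_{n-1}\|_p)$, with $1/p+1/q=1$. This part is at most
\[
cY^{n-1}\eps^{1/2-1/(2q)}=cY^n\eps^{3/2}\,\eps^{\theta-1/(2q)},
\]
which is $o(Y^n\eps^{3/2})$ for large $q$. Finally, $\tau(C^{n-1})\le c\,\tau(C^n)^{1-1/n}$ and $Y^n\eps^{3/2}\to\infty$, so the part $|\omega|>M$ is negligible as well. We obtain
\begin{equation}
\frac{\tau(C^n)}{Y^n\eps^{3/2}}\to\iint\frac{d\xi\,du}{4\pi^2}\,E_n^\infty,\qquad n\ge3. \label{limmom}
\end{equation}

\subsection*{Solution of the reduced equation}

The recursion \eqref{red} has a unique solution at each $\xi$. Rescaling $u$ by $g$ gives
\begin{equation}
\int\frac{du}{2\pi}E_n^\infty=c_n\,g^{1-(1+\theta)n}, \label{scal}
\end{equation}
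where $c_n$ is the value for $g=1$. We compute $c_n$ by Wiener-Hopf factorization. This step was suggested by the similar scattering problem solved for the weak-noise KPZ equation in \cite{KLD}.

Let $h_1(k)=(1+k)^{-\theta}$ and let $w$ be small and complex. By Rouch\'e's theorem, $k^2-w^2(1-k^2)^{-\theta}$ has exactly two zeros $\pm k_w$ in the strip $|\re k|\le1/2$. Here $k_w=w+O(w^3)$ is analytic in $w$. In this strip the function
\[
L(k)=\log\frac{k^2-w^2(1-k^2)^{-\theta}}{k^2-k_w^2}
\]
is even, analytic in $(k,w)$, and $O(|w|^2/(1+|k|^2))$. So $L(k)=L_+(k)+L_+(-k)$, where
\[
L_+(k)=\int\frac{du}{2\pi}\frac{L(iu)}{k-iu}\qquad(\re k>0)
\]
is bounded, lies in $H^2$, and continues analytically across the imaginary axis.

Put $Z(k)=(k+k_w)\exp L_+(k)$. Then $Z(k)Z(-k)=-k^2+w^2h_1(k)h_1(-k)$, and in particular $Z(0)=w$. Therefore
\[
e_1(k)=\frac{Z(k)-wh_1(k)}k
\]
is regular at $k=0$. Moreover, $e_1-1$ belongs to $H^2$, is analytic in $w$, and vanishes at $w=0$. For real $w$, the function $e_1$ satisfies \eqref{closed} with $b=1$. Its Taylor coefficients thus solve \eqref{red}, and $e_1=-\sum_{n\ge0}(-w)^nm_n^\infty$.

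The Cauchy representation of $P_0$ gives $km_n^\infty(k)\to c_n$ as $k\to+\infty$. On the other hand, $k(e_1-1)\to k_w+\int L(iu)\,du/2\pi$, uniformly in $w$. For $w>0$ we use $k_w=\int\log(1+k_w^2/u^2)\,du/2\pi$ and find
\begin{equation}
-\sum_{n\ge1}(-w)^nc_n=\Psi(w)\equiv\int\frac{du}{2\pi}\log\left(1+\frac{w^2}{u^2(1+u^2)^\theta}\right). \label{Psi}
\end{equation}

We now identify $c_n$ as the moments of \eqref{sigma}. For $\frac1{1+\theta}<s<1$ put
\[
B(s)=\int_0^\infty\frac{du}{u^s(1+u^2)^{\theta s/2}}=\frac{\Gamma(\frac{1-s}2)\,\Gamma(\frac{(1+\theta)s-1}2)}{2\,\Gamma(\frac{\theta s}2)}.
\]
Integrating first over $w$ gives $\int_0^\infty\Psi(w)w^{-s-1}dw=B(s)/[s\sin(\pi s/2)]$.

Next let $V(\zeta)=\zeta(1-\zeta^2)^{\theta/2}$, and consider the curve
\[
\zeta(\varphi)=\sqrt{\frac{\sin\varphi}{\sin((1+\theta)\varphi)}}\;\exp\frac{i\theta\varphi}2,\qquad
1-\zeta^2=\frac{\sin(\theta\varphi)}{\sin((1+\theta)\varphi)}\exp(-i\varphi).
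\]
It runs in the first quadrant from $\zeta_*=(1+\theta)^{-1/2}$ to infinity. On it $V$ is positive. It is also monotone, since $V'\neq0$ off the real axis. Equation \eqref{sigma} says that $y=1/V$ and $d\sigma=\frac2\pi\im\zeta\,dy/y$. Integrate by parts, add the segment $[0,\zeta_*]$ on which $V$ is real, and rotate the contour to the imaginary axis:
\[
\int y^sd\sigma=\frac2{\pi s}\,\im\int_{\zeta_*}^\infty V^{-s}d\zeta=\frac{2\cos(\pi s/2)}{\pi s}B(s).
\]
Since $\int_0^\infty\frac{wy}{1+wy}w^{-s-1}dw=\pi y^s/\sin\pi s$, the functions $\Psi(w)$ and $\int\frac{wy}{1+wy}d\sigma$ have the same Mellin transform. They are therefore equal. By \eqref{Psi} and analytic continuation in $s$,
\begin{equation}
c_s\equiv\int y^sd\sigma=\frac{\Gamma(\frac{(1+\theta)s-1}2)}{s\,\Gamma(\frac{s+1}2)\,\Gamma(\frac{\theta s}2)},\qquad s>\frac1{1+\theta}, \label{cs}
\end{equation}
and for integer $s$ these are the numbers in \eqref{scal}. The odd moments are the Raney numbers with parameters $(1+\theta,\theta/2)$. The parametrization \eqref{sigma} is of the kind known for Raney distributions \cite{Mlot,FL}.

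\subsection*{Covariance spectrum at the stability threshold}

By \eqref{limmom} and \eqref{scal}, for $n\ge3$,
\[
\eta^2\eps^{-3/2}\int\left(\frac yY\right)^nd\rho_\eps\to\int\frac{d\xi}{2\pi}\,g\int\left(\frac y{g^{1+\theta}}\right)^nd\sigma(y).
\]
The measure on the right has bounded support, because $g\ge1$, and it has no atoms. Apply the method of moments to both measures weighted by $y^3$, and test against $y^{-3}\mathbf 1_{y>z}$. This proves \eqref{cross} for both families, and in particular Theorem 3(b).

For part (a), order the eigenvalues so that those with $\re\lambda\le-\eps/2$ come first. Since $A$ is lower triangular, the corresponding upper left block of $C$ solves \eqref{lyap} for the upper left block of $A$. That block is an ensemble \eqref{ens} with strictly stable spectra, whose limit is the cut measure. Let $\rho_\eps$ now denote its covariance law. The discarded fraction of eigenvalues tends to $\nu(\re\lambda>-\eps/2)=O(\eps^{3/2})$.

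By Cauchy interlacing, restoring the discarded rows and columns cannot decrease the number of covariance eigenvalues above $y$. It increases that number by at most the number of restored rows. Applied to two different cuts, this shows that $\rho_\eps((y,\infty))$ converges uniformly as $\eps\to0$ to the tail function of a probability measure $\rho_c$. Applied to the full matrix, it shows that $\rho_N\to\rho_c$ in probability. Moreover,
\[
0\le\rho_c((y,\infty))-\rho_\eps((y,\infty))\le c\,\eps^{3/2}.
\]
Fix $z>0$ and choose $\eps$ by $y=zY$, so that $\eps^{3/2}=z^\gamma(y/\chi)^{-\gamma}$. Then \eqref{cross} for the cut family gives
\begin{equation}
\limsup_{y\to\infty}\left|\eta^2(y/\chi)^\gamma\rho_c((y,\infty))-z^\gamma F_g(z)\right|\le c\,z^\gamma,\qquad g=\max(1,\xi^2), \label{sand}
\end{equation}
with $c$ independent of $z$.

If $g$ is replaced by $\xi^2$, the integral over $\xi$ is elementary:
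\[
F_{\xi^2}(z)=\frac1{3\pi}\int\left(\frac yz\right)^\gamma d\sigma(y)=\frac{c_\gamma}{3\pi}\,z^{-\gamma}.
\]
The integrands of $F_g$ and $F_{\xi^2}$ differ only for $|\xi|\le1$. Choose $s$ between $1/(1+\theta)$ and $\gamma$. By Markov's inequality, $\sigma((y,\infty))\le c_sy^{-s}$. Since $\xi^{2-2(1+\theta)s}$ is integrable at zero, this region contributes $O(z^{-s})$ to both integrals. Hence $z^\gamma F_g(z)\to c_\gamma/3\pi$ as $z\to0$, and \eqref{sand} yields
\[
\rho_c((y,\infty))\sim\frac{c_\gamma}{3\pi\eta^2}\left(\frac y\chi\right)^{-\gamma}.
\]
Inserting $(1+\theta)\gamma=3/2$ into \eqref{cs} gives $c_\gamma=3\pi\theta K$. As $\theta/\eta^2=\pi q_0$, this is \eqref{tail}, and Theorem 3 is proved.

\subsection*{Entropy production rate in Model 1}

Since $\Delta=2AC+1$, we have $\Phi/N\to\mu-2\eta^{-2}\re\tau(A^2C)$. Equation \eqref{lyap} gives $h(\omega,\omega)-1=2\re\tau(G_\omega C)$ and $2\re\tau(AC)=-\eta^2$. Combined with $-\omega^2G_\omega=i\omega+A+A^2G_\omega$, these yield
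\[
\eta^2-\omega^2\big(h(\omega,\omega)-1\big)=2\re\tau(A^2G_\omega C).
\]
The principal value of $\int G_\omega\,d\omega/2\pi$ is $1/2$. For the shifted disk, $h(\omega,\omega)=[1-1/(\mu^2+\omega^2)]^{-\eta^2}$. Integration over $\omega$ gives \eqref{epr}. At $\mu=1$ the only possible singularity of its integrand is of order $|\omega|^{2-2\eta^2}$ at the origin, which is integrable exactly when $\eta^2<3/2$.

\end{document}
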